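\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\wh}{\widehat}

\begin{document}

\title{{\bf A Cube-Root Law for Likelihood Inference\\ in Log-Concave Exponential Families}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how many i.i.d.\ observations are needed for the classical likelihood approximations to hold uniformly over all $d$-parameter natural exponential families with log-concave densities. Consider a hypothesis that imposes $q$ affine constraints on the natural parameter, and let the sample size $n$ tend to infinity. Wilks' chi-square approximation holds uniformly if and only if $n\gg d/\sqrt q$. After rescaling by the exact mean of the statistic at the true parameter (Bartlett's correction), it holds uniformly if and only if $n\gg d/q+(d^2/q)^{1/3}$, and no other deterministic factor does better. For a simple hypothesis the critical sample size is therefore $d^{1/3}$. This is also the critical sample size for the quadratic risk of the maximum likelihood estimator to match the Cram\'er--Rao value. The sufficiency statements follow from finite-sample inequalities of optimal order, valid for $n\ge Cd^{1/3}$, whose proof uses the recently established Kannan--Lov\'asz--Simonovits inequality.
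\end{abstract}

\section{Introduction}

Likelihood ratio tests are usually calibrated by Wilks' theorem \cite{Wilks}, according to which $-2\ln\lambda$ is asymptotically chi-square. A standard refinement, due to Bartlett \cite{Bartlett}, rescales the statistic so that it has the correct mean. A limit theorem does not say how large the sample must be. Chen \cite{Chen} raised this point and showed that, for one parameter, the monotone likelihood ratio property gives $\Pr\{-2\ln\lambda\ge x\}\le 2e^{-x/2}$ for every sample size. With $d$ parameters, the question becomes how fast the sample size $n$ must grow with $d$.

The customary approach is a Taylor expansion of the likelihood, whose remainder is controlled when $n$ is much larger than $d$. In this way Portnoy \cite{Portnoy} proved Wilks' theorem for simple hypotheses in exponential families, under moment conditions, when $n\gg d^{3/2}$. Finite-sample bounds are given in \cite{Spokoiny,AR,NSSU}, and log-concave families are treated by local expansion, in a Bayesian setting, in \cite{Katsevich}. Exact thresholds are known for particular models. He, Meng, Zeng and Xu \cite{He} found them for seven Gaussian tests, with and without the first-order Bartlett factor, and asked for necessary and sufficient conditions in a general setting. Logistic regression is studied in \cite{SCC,CPZ}. Models made of independent strata, where $n$ may be smaller than $d$, are studied in \cite{Sartori}.

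In this paper we answer the question for the class of all exponential families whose natural statistic has a log-concave density. Log-concavity is the classical condition under which the translates of a density along a line have monotone likelihood ratio. We assume no independence between coordinates, no smoothness, and no bound on the true parameter. With $q$ degrees of freedom and $d-q$ nuisance parameters, the critical sample sizes for uniform validity over this class have the following orders.
\[
\begin{array}{l|c|ccc}
 & \text{general } q & q=1 & q\asymp\sqrt d & q\asymp d\\ \hline
\text{Wilks' approximation} & d/\sqrt q & d & d^{3/4} & d^{1/2}\\
\text{with the exact Bartlett factor} & d/q+(d^2/q)^{1/3} & d & d^{1/2} & d^{1/3}
\end{array}
\]

The main finding is the cube root. When $n\ll\sqrt d$, the Fisher information at the estimate can differ from its true value by an unbounded factor, so the log-likelihood is not nearly quadratic between the estimate and the true parameter. We therefore do not expand it. Instead we enclose the maximized log-likelihood between two functions that can be expanded, and use convexity to control its gradient. The lower function comes from adding Gaussian noise to the observations. The upper function comes from multiplying the density by $\exp(-|x|^2/(2n))$, a device suggested by Eldan's stochastic localization \cite{Eldan}. An explicit family supported on a paraboloid shows that the resulting bounds have the right order.

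We use one deep result, the Kannan--Lov\'asz--Simonovits (KLS) inequality, in the form proved in the recent preprint of Bizeul, Klartag and Lehec \cite[Theorem 1.1]{BKL}; see also \cite{BK}. A random vector is called isotropic if it has mean zero and identity covariance. The inequality says that there is a universal constant $K$ such that, for every isotropic log-concave vector $Y$ in any dimension and every locally Lipschitz $F$ with $\E F(Y)^2<\infty$,
\begin{equation}\label{KLS}
\Var F(Y)\le K\,\E|\nabla F(Y)|^2 .
\end{equation}
Poincar\'e inequalities of this kind were applied to the normal approximation of sums in \cite{CFP,FK}.

Section 2 describes the families and gives a tail bound that holds for every $n\ge2$. Section 3 contains the main inequalities, and Section 4 the extremal distributions. Sections 5 and 6 derive the critical sample sizes for testing and for estimation. Section 7 concludes, and the proofs are in the appendices. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the operator norm, and $\|W\|_p=(\E|W|^p)^{1/p}$. The letters $C,c$ denote positive universal constants that may change from line to line, and $C_p$ depends only on $p$. Convergence in distribution is denoted by $\Rightarrow$.

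\section{Likelihood Ratio Bounds for Log-Concave Families}

A {\it log-concave family} is a family of Lebesgue densities
\[
f(x;\theta)=h(x)\exp(\theta\cdot x-\Lambda(\theta)),\qquad x\in\R^d,\quad \theta\in\Theta=\{\Lambda<\infty\}\ne\emptyset,
\]
where $h$ is log-concave. Let $\Omega$ be the interior of the support of $h$. An integrable log-concave function decays exponentially, so $\Theta$ is open. Hence $\nabla\Lambda$ is a diffeomorphism of $\Theta$ onto $\Omega$ \cite[Chapter 9]{BN}. Let $X_1,\dots,X_n$ be i.i.d.\ observations with sample mean $\Xb$. Since $\Xb\in\Omega$ almost surely, the maximum likelihood estimator $\wh\theta$ exists for every $n$.

Let $\Theta_0$ be the intersection of $\Theta$ with an affine subspace of codimension $q$, where $1\le q\le d$. Define
\[
\lambda=\frac{\sup_{\vartheta\in\Theta_0}\prod_{i}f(X_i;\vartheta)}{\sup_{\vartheta\in\Theta}\prod_{i}f(X_i;\vartheta)},\qquad T=-2\ln\lambda .
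\]
A {\it model of size $(d,q)$} consists of a log-concave family, such a set $\Theta_0$, and a true parameter $\theta\in\Theta_0$. All probabilities are computed under $\theta$.

An affine change of the observations and of the parameter leaves $T$ unchanged and puts the model in {\it standard position}. This means that $\theta=0$, that $h$ is an isotropic probability density, and that $\Theta_0$ is defined by the vanishing of the first $q$ coordinates. Let $I(x)=\sup_\vartheta\{\vartheta\cdot x-\Lambda(\vartheta)\}$ be the Cram\'er transform of $X_1$. In standard position,
\begin{equation}\label{rep}
\wh\theta=\nabla I(\Xb),\qquad T=2nI(\Xb)-2nI_*(\Xb_*),
\end{equation}
where the star refers to the marginal on the last $d-q$ coordinates. That marginal is again isotropic and log-concave. The second term is absent if $q=d$.

\begin{theorem}\label{T1}
For every model of size $(d,q)$ and all integers $1\le k\le n$,
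\begin{equation}\label{mgf}
\E\big[\lambda^{-(1-k/n)}\big]\le (n/k)^d .
\end{equation}
Consequently,
\[
\Pr\{T\ge x\}\le\Big(\frac{ex}{2d}\Big)^d\exp\Big(-\frac{n-1}{n}\cdot\frac x2\Big)\qquad\text{for }x\ge2d .
\]
\end{theorem}

The proof is in Appendix \ref{A1}. Thus two observations already keep $T$ at the scale $d$. This is a multiparameter counterpart of Chen's inequality, and (\ref{mgf}) has the same form as Agrawal's bound for the multinomial distribution \cite{Agrawal}. For the Cram\'er transform of a single log-concave observation, see \cite{Pafis}.

The exponential form alone would not give such a bound. Consider the law on $\R^3$ with mass $1-1/n$ at the origin and the remaining mass uniform on a circle whose plane misses the origin. With probability at least $1/e$ exactly one observation lies on the circle, and then the likelihood of the family generated by this law is unbounded.

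\section{Bounds on the Remainder in Wilks' Expansion}

In standard position, the classical approximation to $\wh\theta$ is $\Xb$. The classical approximation to $T$ is the score statistic at the true parameter,
\[
R=n\sum_{j=1}^q\Xb_j^{\,2},
\]
where $\Xb_j$ is the $j$th coordinate of $\Xb$. Our main result bounds the errors of both approximations.

\begin{theorem}\label{T2}
There are universal constants $C_0,C$ such that, for every model of size $(d,q)$ in standard position and every $n\ge C_0d^{1/3}$,
\begin{align}
|\E T-q|&\le C\,\frac dn,\label{mean}\\
\Var(T-R)&\le C\Big(\frac dn+\frac{d^2}{n^3}\Big),\label{var}\\
\E|\wh\theta-\Xb|^2&\le C\Big(\frac d{n^2}+\frac{d^2}{n^4}\Big).\label{mle}
\end{align}
\end{theorem}

Appendix \ref{A2} contains the proof. The second terms in (\ref{var}) and (\ref{mle}) dominate when $n<\sqrt d$, and they are the source of the cube root.

\section{Extremal Distributions}

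Let $G$ be standard Gaussian in $\R^{d-1}$, let $G'$ consist of its first $m$ coordinates, and let $\mathcal E$ be an independent standard exponential variable. For $0<\beta\le1$ put
\[
X=\big(G,\ \mathcal E+\tfrac\beta2|G'|^2\big).
\]
The density of $X$ at $(y,u)$ is proportional to $\exp(-|y|^2/2+\beta|y'|^2/2-u)$ on the convex set $\{u>\beta|y'|^2/2\}$, so it is log-concave. Denote by $(\vartheta,\eta)\in\R^{d-1}\times\R$ the natural parameter of the family generated by $X$. The hypothesis is that $\eta$ and $q-1$ specified coordinates of $\vartheta$ vanish, and the true parameter is zero. We call this the {\it paraboloid model}. For $\beta=1$ it is a version of the example of Neyman and Scott \cite{NS}. The cube root comes from small $\beta$.

\begin{theorem}\label{T3}
In the paraboloid model, $T=Q+D$, where $Q$ has the $\chi^2_{q-1}$ distribution, $D\ge 0$ is independent of $Q$, and $R-Q$ is nonnegative with mean one. Let $n,m\to\infty$. In each of the following statements, $\zeta_n\Rightarrow N(0,1)$ and $a_n,b_n$ are deterministic.

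(i) If $\beta=1$, then $D=(a_n+\zeta_n)^2$ with $a_n^2\sim m/(2n)$.

(ii) If $m/n^2\to\infty$ and $\beta=4n/m$, then
\[
D=b_n+\frac{m}{4n^{3/2}}\,\zeta_n,\qquad b_n=O(m/n),\qquad \wh\eta=-(1+o_P(1))\frac{m}{8n^2}.
\]
\end{theorem}

The proof is in Appendix \ref{A3}. Take $m=d-1$ and let $n\to\infty$. If $d/n\to\infty$, then (i) and Fatou's lemma give $\E T-q\ge(1+o(1))d/(2n)$ and $\Var(T-R)\ge(1+o(1))2d/n$. If $d/n^2\to\infty$, then (ii) gives $\Var(T-R)\ge(1+o(1))d^2/(16n^3)$. So each term of (\ref{mean}) and (\ref{var}) is attained in order. The same is true of (\ref{mle}), because $\Var(T-R)\le4Kn\,\E|\wh\theta-\Xb|^2$ when $q=d$, by (\ref{KLS}).

\section{Critical Sample Sizes for Hypothesis Testing}

\subsection{General Log-Concave Families}

For a random variable $W$, let $\varDelta(W)=\sup_x|\Pr\{W\le x\}-\Pr\{\chi_q^2\le x\}|$.

\begin{theorem}\label{T4}
Consider any sequence of triples $(n,d,q)$ with $1\le q\le d$ and $n\to\infty$. Let the suprema below range over all models of size $(d,q)$.

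(I) $\sup\varDelta(T)\to0$ if and only if $\dfrac{d}{n\sqrt q}\to0$.

(II) The following statements are equivalent:

\quad (a) $\dfrac d{nq}\to0$ and $\dfrac{d^2}{n^3q}\to0$;

\quad (b) $\sup\varDelta(qT/\E T)\to0$;

\quad (c) $\sup\,\inf_{b>0}\varDelta(bT)\to0$.
\end{theorem}

See Appendix \ref{A4} for the proof. The factor $q/\E T$ is the exact Bartlett factor, not its first-order expansion. For a simple hypothesis it is determined by the hypothesis. For a composite hypothesis it may depend on the nuisance parameter, and we do not study the effect of estimating it. Statement (c) shows that, when (a) fails, even full knowledge of the true parameter does not provide a factor that works in every model.

\subsection{Wishart Distribution}

The theorem also applies when log-concavity appears only after grouping. The following consequence covers nested Gaussian graphical models, decomposable or not.

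\begin{corollary}
Consider $N$ i.i.d.\ centered Gaussian vectors in $\R^p$ whose inverse covariance matrix ranges over the positive definite elements of a $d$-dimensional linear space of symmetric matrices. Let $T$ be the likelihood ratio statistic for a true affine hypothesis of codimension $q$ on that matrix. If $pd/(N\sqrt q)\to0$, then $\varDelta(T)\to0$. If $pd/(Nq)\to0$ and $p^3d^2/(N^3q)\to0$, then $\varDelta(qT/\E T)\to0$.
\end{corollary}

To see this, put $n=\lfloor N/(p+1)\rfloor$, which tends to infinity in both cases. The scatter matrix has the law of a sum of $n$ i.i.d.\ Wishart matrices with $N/n\ge p+1$ degrees of freedom. These have log-concave densities, and so do their projections on the given linear space. The projections form a log-concave family with the same likelihood ratio statistic, so Theorem \ref{T4} applies. For $q\asymp d\asymp p^2$, the first condition is $N\gg p^2$, which is the exact boundary found in \cite{He} for the sphericity test.

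\section{Critical Sample Size for Parameter Estimation}

Let $\Sigma_\theta=\nabla^2\Lambda(\theta)$ be the Fisher information of one observation. Under the loss $(\wh\theta-\theta)^\top\Sigma_\theta(\wh\theta-\theta)$, the Cram\'er--Rao bound for unbiased estimators is $d/n$.

\begin{theorem}\label{T5}
Consider any sequence of pairs $(n,d)$ with $n\to\infty$. Then
\[
\sup\Big|\frac nd\,\E\big[(\wh\theta-\theta)^\top\Sigma_\theta(\wh\theta-\theta)\big]-1\Big|\to0
\qquad\text{if and only if}\qquad \frac d{n^3}\to0,
\]
where the supremum ranges over all log-concave families on $\R^d$ and all $\theta\in\Theta$.
\end{theorem}

The proof is in Appendix \ref{A5}.

\section{Conclusion}

For log-concave exponential families and affine hypotheses, we have found the orders of sample size at which Wilks' approximation, its exact Bartlett correction, and the Cram\'er--Rao value of the risk become uniformly valid. For a simple hypothesis, the last two hold as soon as $n\gg d^{1/3}$. We have not determined whether the bounds of Theorem \ref{T2} remain true for smaller $n$, nor the threshold for a Bartlett factor estimated from the data.

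\appendix

\section{Proof of Theorem \ref{T1}}\label{A1}

Here and below we use the fact that marginals, convolutions and exponential tilts of log-concave densities are log-concave. Work in standard position and assume $k<n$, the case $k=n$ being trivial.

Fix $x\in\Omega$. Let $p_j$ and $\tilde p_j$ be the densities of $S_j=X_1+\dots+X_j$ under the parameters $0$ and $\nabla I(x)$, respectively. Then $\tilde p_j(jx)=e^{jI(x)}p_j(jx)$. Given $S_n=nx$, the sum $S_k$ has the density
\[
r(y)=\tilde p_k(y)\,\tilde p_{n-k}(nx-y)/\tilde p_n(nx),
\]
and its mean is $kx$ by exchangeability. Jensen's inequality and the nonnegativity of relative entropy give
\[
\ln\tilde p_k(kx)\ge\int r\ln\tilde p_k=\ln\tilde p_n(nx)+\int r(y)\ln\frac{r(y)}{\tilde p_{n-k}(nx-y)}\,dy\ge\ln\tilde p_n(nx).
\]
That is, $e^{(n-k)I(x)}p_n(nx)\le p_k(kx)$. Multiplying by $n^d$ and integrating over $\Omega$, we obtain
\begin{equation}\label{expI}
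\E e^{(n-k)I(\Xb)}\le(n/k)^d .
\end{equation}
Since $T\le2nI(\Xb)$, this proves (\ref{mgf}). The tail bound is Markov's inequality with $k=\lceil2nd/x\rceil$.

\section{Proof of Theorem \ref{T2}}\label{A2}

Put $Z=\sqrt n\,\Xb$, an isotropic log-concave vector. The constant $C_0$ will be taken large, and the other constants do not depend on it. In particular $n$ is large and $d\le n^3$.

Besides (\ref{KLS}), we use two standard facts about a log-concave vector $Y$ in $\R^d$. Borell's lemma gives $\|Y\|_p\le C_p\|Y\|_1$. Fradelizi's inequality says that the maximum of the density is at most $e^d$ times its value at the mean. Both can be found in \cite[Chapter 2]{BGVV}. We apply (\ref{KLS}) to vector- and matrix-valued functions entry by entry. It also holds for functions that are locally Lipschitz only in the interior of the support, as one sees by conditioning on an increasing sequence of compact convex subsets.

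\subsection{Three Consequences of the Poincar\'e Inequality}

The first lemma is a Hilbert--Schmidt form of the self-concordance property of Bubeck and Eldan \cite{BE}. A matrix argument of a tensor is contracted with two of its indices.

\begin{lemma}\label{Lder}
Let $\Psi$ be the Cram\'er transform of a log-concave density. At every point of the interior of the support where $H=\nabla^2\Psi\preceq2\,\Id$, and for all vectors $u$ and symmetric matrices $A,B$,
\[
|\nabla^3\Psi(u,A)|\le C|u||A|,\qquad|\nabla^4\Psi(A,B)|\le C|A||B|.
\]
In particular, $|\partial_uH|\le C|u|$ and $\sum_j(\partial_jH)^2\preceq C\,\Id$.
\end{lemma}

\begin{proof}
Tilting changes $\Psi$ by an affine function, so we may assume that the point is the mean. The covariance is then $H^{-1}$. Passing to isotropic position replaces $u$ and $A$ by $H^{1/2}u$ and $H^{1/2}AH^{1/2}$, which increases their norms by a factor of at most two. So it suffices to consider an isotropic vector $Y$ and the point $0$.

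Let $\kappa_3,\kappa_4$ be the cumulant tensors of $Y$, and let $P_j$ be the matrix $\kappa_3(e_j,\cdot,\cdot)$. Differentiation of the Legendre transform gives $\nabla^3\Psi=-\kappa_3$ and
\[
\nabla^4\Psi(A,B)=-\kappa_4(A,B)+\sum_j\tr(AP_j)\tr(BP_j)+2\sum_j\tr(AP_jBP_j).
\]
By (\ref{KLS}), $\Var(Y^\top AY)\le4K|A|^2$. This gives the required bounds for
\[
\kappa_3(u,A)=\Cov(u\cdot Y,Y^\top AY),\qquad\kappa_4(A,B)=\Cov(Y^\top AY,Y^\top BY)-2\tr(AB).
\]
It follows that $\sum_j\tr(AP_j)^2\le C|A|^2$ and $u^\top\sum_jP_j^2\,u=|\kappa_3(u,\cdot,\cdot)|^2\le C|u|^2$. Hence $\sum_j|AP_j|^2\le C|A|^2$, and the Cauchy--Schwarz inequality bounds both sums. The last assertion follows from the symmetry of $\nabla^3\Psi$, which gives $u^\top\sum_j(\partial_jH)^2u=|\partial_uH|^2$.
\end{proof}

The next estimate is of the type proved by Huang and Tropp \cite{HT}. We include a short proof.

\begin{lemma}\label{Lmat}
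Let $A(z)$ be a Lipschitz function with values in the symmetric $k\times k$ matrices, and suppose that $\sum_j(\partial_jA)^2\preceq v\,\Id$ almost everywhere. Then $\E\tr(A(Z)-\E A(Z))^{2p}\le C_p\,k\,v^p$ for all integers $p\ge1$.
\end{lemma}

\begin{proof}
Assume $\E A=0$ and put $m_p=\E\tr A^{2p}$, so that $m_0=k$. Applying (\ref{KLS}) to $Au$ gives $\E A^2\preceq Kv\,\Id$. For every matrix $B$ we therefore have
\[
|\langle B,\E A^p\rangle|=|\E\langle AB,A^{p-1}\rangle|\le(Kv\,m_{p-1})^{1/2}|B|,
\]
so $|\E A^p|^2\le Kv\,m_{p-1}$. In an eigenbasis of $A$, the inequality
\[
\Big(\frac{a^p-b^p}{a-b}\Big)^2\le\frac{p^2}2\,(a^{2p-2}+b^{2p-2})
\]
gives $\sum_j|\partial_j(A^p)|^2\le p^2v\tr A^{2p-2}$. Applying (\ref{KLS}) to $A^p$, we conclude that $m_p\le(1+p^2)Kv\,m_{p-1}$.
\end{proof}

The third lemma says that the path $r\mapsto\sqrt rZ$ approximately obeys the heat equation. Its key step (\ref{stein}) is the Stein discrepancy bound of Courtade, Fathi and Pananjady \cite{CFP}. For a function $F(r,x)$, the symbols $\nabla$ and $\Delta$ act on $x$, and $\mathscr DF=\partial_rF+\frac12\Delta F$.

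\begin{lemma}\label{Lheat}
Let $\chi:\R^d\to[0,1]$ be Lipschitz. Let $F$ be smooth near the set $\{(r,\sqrt rz):0\le r\le s,\ z\in\operatorname{supp}\chi\}$, and suppose that on this set $F,\partial_rF,\nabla F,\nabla^2F$ are bounded by a polynomial in $|z|$. Then
\begin{align*}
&\Big|\E\chi\,[F(s,\sqrt sZ)-F(0,0)]-\int_0^s\E[\chi\,\mathscr DF]\,dr\Big|\\
&\qquad\le C\int_0^s\Big(\sqrt{d/n}\,\|\chi\nabla^2F\|_2+\sqrt{d/r}\,\big\||\nabla\chi|\,|\nabla F|\big\|_2\Big)dr,
\end{align*}
where $\chi$ is evaluated at $Z$ and the derivatives of $F$ at $(r,\sqrt rZ)$.
\end{lemma}

\begin{proof}
Let $V$ be a locally Lipschitz vector field such that $V$ and $\nabla V$ have polynomial growth. Put $u(x)=\E V((x+X_2+\dots+X_n)/\sqrt n)$ and $B=\E\nabla u(X_1)$. By symmetry and (\ref{KLS}),
\[
|\E[Z\cdot V(Z)-\operatorname{div}V(Z)]|=\sqrt n\,|\E[X_1\cdot(u(X_1)-BX_1)]|\le\sqrt{Knd}\,\|\nabla u(X_1)-B\|_2 .
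\]
The $n$ matrices $\sqrt n(\nabla u(X_i)-B)=\E[\nabla V(Z)\mid X_i]-\E\nabla V(Z)$ are projections of $\nabla V(Z)$ on mutually orthogonal subspaces of $L^2$. Hence $\|\nabla u(X_1)-B\|_2\le\|\nabla V(Z)\|_2/n$, and
\begin{equation}\label{stein}
|\E[Z\cdot V(Z)-\operatorname{div}V(Z)]|\le\sqrt{Kd/n}\,\|\nabla V(Z)\|_2 .
\end{equation}
Now $\frac d{dr}F(r,\sqrt rZ)=\partial_rF+Z\cdot\nabla F/(2\sqrt r)$. Multiply by $\chi$, take expectations, and integrate over $r$. For each $r$ apply (\ref{stein}) to $V(z)=\chi(z)\nabla F(r,\sqrt rz)/\sqrt r$, whose derivative is $\chi\nabla^2F+\nabla F\otimes\nabla\chi/\sqrt r$.
\end{proof}

\subsection{A Lower Bound for the Cram\'er Transform}

Let $\tilde I$ be the Legendre transform of $\Lambda(\vartheta)+|\vartheta|^2/2$. It is the Cram\'er transform of $X_1$ plus an independent standard Gaussian vector. Thus it is smooth on $\R^d$, with $0\preceq\nabla^2\tilde I\preceq\Id$ and $\nabla^2\tilde I(0)=\Id/2$. Moreover $\tilde I(2x)\le I(x)+|x|^2/2$. Therefore
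\begin{equation}\label{lower}
I(x)\ge L(x):=\tfrac12|x|^2+F_0(x),\qquad\text{where } F_0(x)=\tilde I(2x)-|x|^2 .
\end{equation}
The function $F_0$ and its first two derivatives vanish at $0$, and $\|\nabla^2F_0\|\le2$. The bounds of Lemma \ref{Lder} hold for its third and fourth derivatives at every point.

\begin{lemma}\label{Llow}
$|\E F_0(\Xb)|\le Cd/n^2$ and $\E|\nabla F_0(\Xb)|^2\le Cd/n^2$.
\end{lemma}

\begin{proof}
We use Lemma \ref{Lheat} with $\chi=1$. Let $F$ be $u\cdot\nabla F_0$ or $\langle A,\nabla^2F_0\rangle$, where $|u|=|A|=1$ and $A$ is symmetric. In both cases $|\nabla^2F|\le C$, and so $|\Delta F|\le C\sqrt d$. Hence, for $r\le1/n$,
\[
|\E\nabla F_0(\sqrt rZ)|+|\E\nabla^2F_0(\sqrt rZ)|\le C\sqrt d/n .
\]
Since $|\nabla^3F_0|^2\le Cd$, inequality (\ref{KLS}) gives $\E|\nabla^2F_0(\sqrt rZ)|^2\le Cd/n$. A second use of (\ref{KLS}) gives $\E|\nabla F_0(\Xb)|^2\le Cd/n^2$. Finally, $|\E\Delta F_0|\le\sqrt d\,|\E\nabla^2F_0|\le Cd/n$ along the path. Lemma \ref{Lheat} with $F=F_0$ and $s=1/n$ now gives the first assertion.
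\end{proof}

\subsection{An Upper Bound for the Cram\'er Transform}

For $r\ge0$ and $x\in\Omega$, define
\[
J(r,x)=\sup_\vartheta\Big\{\vartheta\cdot x-\ln\int e^{\vartheta\cdot y-r|y|^2/2}h(y)\,dy\Big\}.
\]
Then $J(0,\cdot)=I$, and $J(r,\cdot)$ differs by a constant from the Cram\'er transform of a log-concave density. By the implicit function theorem, $J$ is smooth on $[0,\infty)\times\Omega$. Let $\nu_{r,x}$ be the law with mean $x$ whose density is proportional to $e^{\vartheta\cdot y-r|y|^2/2}h(y)$ for some $\vartheta$. Write $\Sigma=\Sigma(r,x)$ for its covariance, and put
\[
H=\nabla^2J=\Sigma^{-1},\qquad M=H-\Id .
\]
Differentiating the supremum gives
\begin{equation}\label{dJ}
\partial_rJ=\tfrac12(|x|^2+\tr\Sigma).
\end{equation}
By Jensen's inequality, $I(x)$ is at most the relative entropy, with respect to $h$, of any law with mean $x$. Choosing $\nu_{1/n,x}$, we obtain
\begin{equation}\label{upper}
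I(x)\le U(x):=J(1/n,x)-\frac1{2n}\big(|x|^2+\tr\Sigma(1/n,x)\big),\qquad x\in\Omega .
\end{equation}

We need some local estimates. First, there is a universal $c_1\in(0,1]$ such that
\begin{equation}\label{ball}
\|M(r,x)\|\le\tfrac12,\ |w|\le c_1\quad\Longrightarrow\quad x+w\in\Omega,\quad\tfrac14\Id\preceq H(r,x+w)\preceq2\,\Id .
\end{equation}
Indeed, if $Y$ has law $\nu_{r,x}$ and $|u|=1$, then $u\cdot(Y-x)$ is centered with variance at least $2/3$. By Borell's lemma its positive part has mean at least $c$. As $u$ is arbitrary, $\Omega$ contains the open ball of radius $c$ about $x$. The bounds on $H$ follow for small $c_1$, because $\|\partial_uH\|\le C$ as long as $H\preceq2\,\Id$.

Next, suppose that $\frac14\Id\preceq H\preceq2\,\Id$ at a point. We have $\partial_u\tr\Sigma=-\tr(\Sigma^2\partial_uH)$ and
\[
\nabla^2\tr\Sigma=2B-\nabla^4J(\Sigma^2,\cdot),\qquad\text{where } u^\top Bu=\tr(\Sigma\,\partial_uH\,\Sigma\,\partial_uH\,\Sigma).
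\]
Lemma \ref{Lder} gives $\|B\|\le C$ and, together with (\ref{dJ}),
\begin{equation}\label{crude}
|\nabla\tr\Sigma|+|\nabla^2\tr\Sigma|+|\partial_rH|\le C\sqrt d .
\end{equation}
Since $\Delta H=\nabla^4J(\Id,\cdot)$, we also obtain
\begin{equation}\label{cancel}
\mathscr DH=\Id+B+\tfrac12\nabla^4J(\Id-\Sigma^2,\cdot),\qquad|\nabla^4J(\Id-\Sigma^2,\cdot)|\le C|M| .
\end{equation}
This identity is the reason for introducing the Gaussian factor. Our bound on $\Delta H$ alone is of order $\sqrt d$. The time derivative cancels most of it and leaves a term of order $|M|$, which we now show to be $O(\sqrt{d/n})$ in $L^2$. Over a time $1/n$, this term contributes $O(\sqrt{d/n^3})$.

\begin{lemma}\label{Lup}
There is a $C$-Lipschitz function $\chi:\R^d\to[0,1]$ such that
\[
\Pr\{\chi(Z)<1\}\le n^{-100},\qquad\big|\E\chi(Z)\,[U(\Xb)-\tfrac12|\Xb|^2]\big|\le Cd/n^2 .
\]
For $z\in\operatorname{supp}\chi$, the point $x=z/\sqrt n$ lies in $\Omega$ and satisfies $\|M(1/n,x)\|\le1/3$ and $|U(x)|\le C(d+|z|^2)$.
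\end{lemma}

\begin{proof}
For $0\le s\le1/n$, define
\[
N_s(z)=\max_{0\le r\le s}\min\{\|M(r,\sqrt rz)\|,\tfrac12\},
\]
where the minimum is taken to be $1/2$ if $\sqrt rz\notin\Omega$. By (\ref{ball}) and Lemma \ref{Lder}, $N_s$ is $C/\sqrt n$-Lipschitz in $z$. It is continuous and nondecreasing in $s$, and $N_0=0$. Let $\chi_s$ equal $1$ where $N_s\le1/4$, equal $0$ where $N_s\ge1/3$, and be affine in $N_s$ in between.

Call $s$ {\it admissible} if $\Pr\{N_s(Z)>1/4\}\le n^{-100}$. Fix an admissible $s$, and write $\chi=\chi_s$ and $M_r=M(r,\sqrt rZ)$ for $r\le s$. The gradient of $\chi$ vanishes almost everywhere on $\{\chi=1\}$. So, whenever $|\nabla F|\le C(\sqrt d+|z|)$ for $z\in\operatorname{supp}\chi$, H\"older's inequality shows that the term with $\nabla\chi$ in Lemma \ref{Lheat} contributes at most $Cdn^{-25}\le Cn^{-22}$.

\medskip
{\it Step 1: moments of $M_r$.} As a function of $z$, the matrix $\chi M_r$ satisfies the assumption of Lemma \ref{Lmat} with $v=C/n$. Thus
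\begin{equation}\label{fluct}
\E\tr(\chi M_r-\E\chi M_r)^{2p}\le C_p\,d\,n^{-p}.
\end{equation}
Put $\mu=\sup_{r\le s}\|\chi M_r\|_2$, which is finite. Apply Lemma \ref{Lheat} to $F=\langle A,M\rangle$ for all symmetric $A$ with $|A|=1$. Here $|\nabla F|+|\nabla^2F|\le C$. By (\ref{cancel}), we can write $\E\chi M_r=A_1+A_2$ with
\[
\|A_1\|\le\frac Cn,\qquad|A_2|\le\frac Cn\big(\mu+\sqrt{d/n}\big).
\]
Together with (\ref{fluct}) for $p=1$, this gives $\mu\le C\sqrt{d/n}+C\mu/n$. Hence, for large $C_0$,
\begin{equation}\label{Mbounds}
\mu\le C\sqrt{\frac dn},\qquad|\E\chi\tr M_r|\le C\frac dn,\qquad\|\E\chi M_r\|\le\frac Cn+C\sqrt{\frac d{n^3}}\le\frac1{32}.
\end{equation}

\medskip
{\it Step 2: $1/n$ is admissible.} By (\ref{Mbounds}) and (\ref{fluct}) with $p=7$, we have $\Pr\{\|\chi M_r\|>1/16\}\le Cn^{-4}$ for each $r\le s$. On the event $\{\chi=1,\ |Z|\le n^2\}$, the matrix $M_r$ is a $Cn^2$-Lipschitz function of $\sqrt r$, by (\ref{crude}) and Lemma \ref{Lder}. Also $\Pr\{|Z|>n^2\}\le1/n$. A union bound over a grid of mesh $n^{-3}$ in $\sqrt r$ therefore gives $\Pr\{N_s(Z)>1/8\}\le C/n$. Thus $\E N_s(Z)\le1/6$, and Lemma \ref{Lmat} with $k=1$ and $p=101$ gives
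\begin{equation}\label{improve}
\Pr\{N_s(Z)\ge1/4\}\le Cn^{-101}<n^{-100}.
\end{equation}
The function $s\mapsto\Pr\{N_s(Z)>1/4\}$ vanishes at $0$, and it is nondecreasing and left-continuous. So there is a largest admissible $s\le 1/n$. The right limit of the function at a point $s<1/n$ is at most $\Pr\{N_s(Z)\ge1/4\}$. By (\ref{improve}), the largest admissible $s$ must be $1/n$. From now on $\chi=\chi_{1/n}$.

\medskip
{\it Step 3: the mean of $U$.} Let $F(r,x)=J(r,x)-|x|^2/2$. Then $F$ and $\nabla F$ vanish at $(0,0)$, and $\nabla^2F=M$. For $z\in\operatorname{supp}\chi$, integration along the path $(r,\sqrt rz)$, using (\ref{dJ}) and (\ref{crude}), gives
\[
|\nabla F|\le C(\sqrt d+|z|),\qquad|F|\le C(d+|z|^2).
\]
This proves the pointwise bound on $U$ and allows us to use Lemma \ref{Lheat}. Along the path we have $\tr\Sigma=d-\tr M+O(|M|^2)$, so
\[
\mathscr DF=\tfrac12(|x|^2+\tr\Sigma+\tr M)=\tfrac12d+\tfrac12|x|^2+O(|M|^2).
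\]
Moreover $\E\chi|M_r|^2\le\mu^2+dn^{-100}\le Cd/n$. By Lemma \ref{Lheat} and (\ref{Mbounds}),
\[
\E\chi F(1/n,\Xb)=\frac d{2n}\E\chi+O\Big(\frac d{n^2}\Big),\qquad
\E\chi\tr\Sigma(1/n,\Xb)=d\,\E\chi+O\Big(\frac dn\Big).
\]
Substitute these in (\ref{upper}) and use $\E|\Xb|^2=d/n$. The leading terms cancel, which proves the lemma.
\end{proof}

\subsection{A Bound for the Exceptional Event}

\begin{lemma}\label{Lbad}
For $n\ge40$, $\|I(\Xb)\|_2\le Cd$ and $\|\nabla I(\Xb)\|_4\le Cd^2$.
\end{lemma}

\begin{proof}
Let $\xi$ be the mean of $l\ge2$ observations. By (\ref{expI}) with sample size $l$ and $k=l-1$, we have $\E e^{I(\xi)}\le2^d$. Hence
\[
\Pr\{I(\xi)>dt\}\le2e^{-t}\le1/t\qquad\text{for }t\ge1 .
\]
This gives the first assertion.

Let $p$ be the density of $\xi$ and put $\varepsilon=1/(dt)$. By log-concavity and Fradelizi's inequality,
\[
p(y/(1+\varepsilon))\ge p(y)^{1/(1+\varepsilon)}p(0)^{\varepsilon/(1+\varepsilon)}\ge e^{-\varepsilon d}p(y).
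\]
So the density of $(1+\varepsilon)\xi$ is at least $e^{-2\varepsilon d}p$, and the two laws are within $2/t$ in total variation. Therefore $\Pr\{I((1+\varepsilon)\xi)>dt\}\le3/t$.

Split the sample into ten blocks, each of size at least $n/20$, with means $\xi_1,\dots,\xi_{10}$. Outside an event of probability at most $20e^{-t}+(3/t)^{10}$, we have $I(\xi_i)\le dt$ for all $i$, and $I((1+\varepsilon)\xi_j)\le dt$ for some $j$. By (\ref{ball}) at $(0,0)$, $I\le1$ on the ball of radius $c_1$ about the origin. Convexity then shows that $I\le dt$ on the ball of radius $c_1\varepsilon/2$ about $\xi_j$, and hence on the ball of radius $c_1\varepsilon/40$ about $\Xb$. As $I$ is convex and nonnegative, $|\nabla I(\Xb)|\le Cd^2t^2$. Thus $\Pr\{|\nabla I(\Xb)|>Cd^2t^2\}\le Ct^{-10}$ for all $t\ge1$, which gives the second assertion.
\end{proof}

\subsection{Completion of the Proof}

Let $\chi$ be as in Lemma \ref{Lup}. We have $L\le I\le U$ on $\Omega$, and $\E(1-\chi)I(\Xb)\le Cdn^{-50}$ by Lemma \ref{Lbad}. Lemmas \ref{Llow} and \ref{Lup} therefore give
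\begin{equation}\label{meanI}
|\E I(\Xb)-d/(2n)|\le Cd/n^2 .
\end{equation}
Since $|F_0(x)|\le|x|^2$, they also show that the gap $g=U-L\ge0$ satisfies
\begin{equation}\label{gap}
\E\chi g(\Xb)\le Cd/n^2 .
\end{equation}

Fix $x=z/\sqrt n$ with $z\in\operatorname{supp}\chi$. By (\ref{ball}) and (\ref{crude}), the Hessians of $U$ and $g$ have operator norm at most $\omega=C(1+\sqrt d/n)$ on the ball of radius $c_1$ about $x$. For $|w|\le c_1$, the nonnegativity of $g$ and the convexity of $I$ give
\begin{gather*}
0\le g(x+w)\le g(x)+w\cdot\nabla g(x)+\omega|w|^2,\\
w\cdot\nabla I(x)\le I(x+w)-I(x)\le U(x+w)-L(x)\le g(x)+w\cdot\nabla U(x)+\omega|w|^2 .
\end{gather*}
So both $|\nabla g|$ and $|\nabla I-\nabla U|$ are at most $\inf_{0<\rho\le c_1}(g/\rho+\omega\rho)$ at $x$. Consequently,
\begin{equation}\label{grad}
|\nabla g|^2+|\nabla I-\nabla U|^2\le C(\omega g+g^2).
\end{equation}

Apply (\ref{KLS}) to the function $\chi(z)g(z/\sqrt n)$. Using (\ref{gap}), (\ref{grad}), and the bound $g\le C(d+|z|^2)$ on $\operatorname{supp}\chi$, we get
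\[
\E(\chi g)^2\le C\frac{d^2}{n^4}+\frac Cn\Big(\omega\frac d{n^2}+\E(\chi g)^2\Big)+Cd^2n^{-50}.
\]
Put $\delta=d/n^2+d^2/n^4$, and note that $\omega d/n^2\le C\delta$. Since $n$ is large, it follows that $\E(\chi g)^2\le C\delta$. Now
\[
\nabla I(x)-x=(\nabla I-\nabla U)(x)+\nabla g(x)+\nabla F_0(x).
\]
By (\ref{grad}) and Lemma \ref{Llow}, the event $\{\chi=1\}$ contributes at most $C\delta$ to $\E|\nabla I(\Xb)-\Xb|^2$. By Lemma \ref{Lbad}, its complement contributes at most $Cd^4n^{-50}\le C\delta$. This proves (\ref{mle}).

One more application of (\ref{KLS}) gives
\begin{equation}\label{varI}
\Var\big(2nI(\Xb)-n|\Xb|^2\big)\le4Kn\,\E|\nabla I(\Xb)-\Xb|^2\le Cn\delta .
\end{equation}
Inequalities (\ref{meanI}) and (\ref{varI}) also hold for the marginal on the last $d-q$ coordinates, with $d-q$ in place of $d$. Since $R=n|\Xb|^2-n|\Xb_*|^2$, the representation (\ref{rep}) gives (\ref{mean}) and (\ref{var}).

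\section{Proof of Theorem \ref{T3}}\label{A3}

Write $\vartheta=(\vartheta',\vartheta'')$ with $\vartheta'\in\R^m$. For $\eta<1$, a Gaussian integral gives
\[
\Lambda(\vartheta,\eta)=k(\eta)+\frac{|\vartheta'|^2}{2(1-\beta\eta)}+\frac{|\vartheta''|^2}2,\qquad k(\eta)=-\ln(1-\eta)-\frac m2\ln(1-\beta\eta).
\]
Let $j$ be the Legendre transform of $k$. Maximizing first over $\vartheta$, we find that the Cram\'er transform at $(y,u)$ is $|y|^2/2+j(u-\beta|y'|^2/2)$. At the sample mean, the argument of $j$ is
\[
\tau=\overline{\mathcal E}+\frac\beta{2n}\sum_{i=1}^n|G_i'-\overline{G'}|^2=\frac{\Gamma_n+\beta\,\Gamma_{m(n-1)/2}}n,
\]
where the $\Gamma$'s are gamma variables with the indicated shapes and unit scale. They are independent of each other and of $\overline G$. Hence $T=Q+D$, where $Q$ is $n$ times the squared norm of the $q-1$ tested coordinates of $\overline G$, and
\begin{equation}\label{explicit}
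D=2nj(\tau),\qquad\wh\eta=j'(\tau),\qquad\wh\vartheta'=(1-\beta\wh\eta)\,\overline{G'} .
\end{equation}
The last coordinate of $X$ is uncorrelated with $G$. So $R-Q$ is the square of its standardized sample mean.

\medskip
(i) Put $A=n(1+m/2)$ and $w=(A-n\tau)/\sqrt A$. Here $n\tau$ is gamma with shape $A-m/2$. Thus $w-\E w\Rightarrow N(0,1)$, $(\E w)^2=m^2/(4A)\sim m/(2n)$, and $0\le\E w/\sqrt A\le1/n$. Let $\psi(v)$ have the sign of $v$ and satisfy $\psi(v)^2/2=-v-\ln(1-v)$. This function is smooth near $0$, and $\psi'(0)=1$. Direct computation gives $D=A\psi(w/\sqrt A)^2$. The assertion follows from the mean value theorem, with $a_n=\sqrt A\,\psi(\E w/\sqrt A)$.

\medskip
(ii) The variable $\beta\Gamma_{m(n-1)/2}/n$ has mean $2n-2$ and variance at most $8n/m=o(1/n)$. Hence $\sqrt n(\tau-2n+1)\Rightarrow N(0,1)$. For fixed $t>0$ and $\eta=-tm/(8n^2)$,
\[
k'(\eta)-2n=\frac1{1-\eta}-\frac t{1+t/(2n)}\to-t .
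\]
Since $j'$ is the inverse of the increasing function $k'$, it follows that $j'(\tau_n)\sim-m/(8n^2)$ for every sequence $\tau_n=2n-1+o(1)$. This gives the assertion on $\wh\eta$. By the mean value theorem it also gives the assertion on $D$, with $b_n=2nj(2n-1)$. Finally, $j$ is convex, nonnegative, and zero at $k'(0)=2n+1$. So $0\le b_n\le4n|j'(2n-1)|=O(m/n)$.

\section{Proof of Theorem \ref{T4}}\label{A4}

By passing to subsequences, we may assume throughout that $q$ is constant or that $q\to\infty$.

\subsection{Sufficiency}

Take any sequence of models in standard position. We first show that $\varDelta(R)\to0$. For constant $q$ this is Lyapunov's central limit theorem. For $q\to\infty$, let $Y_i$ consist of the first $q$ coordinates of $X_i$. Then
\[
R-q=\frac1n\sum_i(|Y_i|^2-q)+\frac2n\sum_{i<j}Y_i\cdot Y_j .
\]
The first term has variance at most $4Kq/n=o(q)$, by (\ref{KLS}).

For the second term we use Hall's theorem \cite[Theorem 1]{Hall}. For symmetric degenerate kernels $\phi=\phi_n$, put $\phi^*(x,y)=\E\phi(Y_1,x)\phi(Y_1,y)$. The theorem states that $\sum_{i<j}\phi(Y_i,Y_j)$ is asymptotically normal with mean zero and variance $n^2\E\phi^2/2$, provided that
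\[
\frac{\E(\phi^*)^2+n^{-1}\E\phi^4}{(\E\phi^2)^2}\to0,
\]
the kernels being evaluated at $(Y_1,Y_2)$. For $\phi(x,y)=x\cdot y$ we have $\phi^*=\phi$ and $\E\phi^2=q$, while $\E\phi^4\le Cq^2$ by Borell's lemma. Hence $(R-q)/\sqrt{2q}\Rightarrow N(0,1)$, and $\varDelta(R)\to0$.

In both cases the limit law is continuous. So $\varDelta(W)\to0$ whenever $\|W-R\|_2=o(\sqrt q)$. The condition in (I) and condition (a) each imply $d/n^3\to0$, so Theorem \ref{T2} applies. It gives $\|T-R\|_2\le C(d/n+\sqrt{d/n})$, which proves sufficiency in (I).

Under (a), inequality (\ref{mean}) gives $b:=q/\E T\to1$. Moreover
\[
bT-R=(b-1)(R-q)+b\,[T-R-\E(T-R)] .
\]
Since $\Var R\le4Kq$, inequality (\ref{var}) shows that $\|bT-R\|_2=o(\sqrt q)$. Thus (a) implies (b). Clearly (b) implies (c).

\subsection{Necessity}

We use paraboloid models along subsequences. In each case $\gamma>0$ is a fixed number, small enough that $m\le d-1$.

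Suppose that $d/(n\sqrt q)$ is bounded away from zero. Take $\beta=1$ and $m=\lfloor2\gamma n\sqrt q\rfloor$, so that $a_n^2\sim\gamma\sqrt q$ in Theorem \ref{T3}(i). If $q$ is constant, then $T$ converges to a chi-square law with positive noncentrality. If $q\to\infty$, then $(T-q)/\sqrt q\Rightarrow N(\gamma,2)$. In neither case does $\varDelta(T)$ tend to zero. This completes the proof of (I).

Now suppose that (a) fails and (c) holds. For any choice of models there are then numbers $\beta_n^*>0$ with $\varDelta(\beta_n^*T)\to0$. There are two cases.

\medskip
{\it Case 1: $d/(nq)$ is bounded away from zero along a subsequence.} Take $\beta=1$ and $m=\lfloor2\gamma nq\rfloor$, so that $a_n^2\sim\gamma q$. If $q$ is constant, then $T$ converges to a law with mean $q(1+\gamma)$ and variance $2q(1+2\gamma)$. If $q\to\infty$, then $(T-q-a_n^2)/\sqrt q\Rightarrow N(0,2+4\gamma)$. In both cases, convergence of types forces $\beta_n^*$ to tend to a number $b$ with
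\[
b(1+\gamma)=1,\qquad b^2(1+2\gamma)=1 .
\]
This is impossible for $\gamma>0$.

\medskip
{\it Case 2: $d/(nq)\to0$, and $d^2/(n^3q)$ is bounded away from zero along a subsequence.} Then
\[
\frac qn=\frac{d^2}{n^3q}\Big(\frac{nq}d\Big)^2\to\infty .
\]
Take $m=\lfloor4\gamma n^{3/2}\sqrt q\rfloor$ and $\beta=4n/m$. Since $m/n^2\to\infty$, Theorem \ref{T3}(ii) applies. It gives
\[
(T-q-b_n)/\sqrt q\Rightarrow N(0,2+\gamma^2),\qquad b_n=O(\sqrt{nq})=o(q).
\]
In particular $T/q\to1$ in probability, which forces $\beta_n^*\to1$. But convergence of types requires $(\beta_n^*)^2(2+\gamma^2)\to2$. This contradiction shows that (c) implies (a).

\section{Proof of Theorem \ref{T5}}\label{A5}

The loss is affinely invariant, and it equals $|\wh\theta|^2$ in standard position. Suppose that $d/n^3\to0$. Since $\|\Xb\|_2=\sqrt{d/n}$, inequality (\ref{mle}) gives
\[
\Big|\sqrt{n/d}\,\|\wh\theta\|_2-1\Big|\le C\Big(\frac1n+\frac d{n^3}\Big)^{1/2}\to0
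\]
uniformly over the families and parameters.

Conversely, suppose that $d/n^3\ge\gamma>0$ along a subsequence. Take the paraboloid model with $m=d-1$ and $\beta=4n/m$. Its Fisher information at zero is diagonal, with entries at least one. By (\ref{explicit}), $\wh\eta$ is independent of $\overline G$, and $|\wh\vartheta|\ge|\overline G|$ when $\wh\eta<0$. Theorem \ref{T3}(ii) and Fatou's lemma show that the risk is at least
\[
\Pr\{\wh\eta<0\}\,\frac{d-1}n+\E\wh\eta^{\,2}\ge(1+o(1))\Big(\frac dn+\frac{d^2}{64n^4}\Big)\ge(1+o(1))\Big(1+\frac\gamma{64}\Big)\frac dn .
\]
So the supremum in the theorem does not tend to zero.

\end{document}
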